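\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Sample Complexity of Community Recovery\\ from Noisy Gossip Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

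\begin{document}
\maketitle

\begin{abstract}
We study how many noisy observations of gossip opinion dynamics are needed to recover the communities of a hidden network. The network is a stochastic block model with $n$ agents and average degree $d\gg\log n$. Stubborn agents separate the mean opinions of the two communities by an amount of order $\delta$, possibly zero. One trajectory is observed periodically in Gaussian noise, and no interaction is recorded. We prove that, for all power-law scalings of $d$ and $\delta$, the number of snapshots needed for any fixed accuracy between $1/2$ and $1$ is
\[
\Theta\big(\min\{\delta^{-2},\ d^2\log n,\ n\}\big).
\]
A polynomial-time algorithm attains this rate. The lower bound holds for every estimator and every positive noise level, provided that the sampling period exceeds a constant depending on that level. Thus communities can be recovered from fluctuations even when all agents have the same stationary expectation. In that case there is a transition at degree $\sqrt n$. Polynomially below it, beating a random guess takes as many snapshots, up to a constant factor, as reconstructing every edge. Above it, order $n$ snapshots reveal the communities, whereas the network requires order $d^2\log n$.
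\end{abstract}

\section{Introduction}

Opinions in a social network can be surveyed, but the conversations that shape them usually go unrecorded. Reconstructing all links from surveys is demanding, and recovering only the communities is often proposed as a cheaper goal. For gossip dynamics, existing guarantees need the communities to hold different opinions on average. It is not known what noisy surveys reveal when they do not, or whether the communities then require less data than the network itself.

\subsection{Related work}

We first discuss recovery from gossip dynamics, then recovery from other node signals, and finally the origin of our tools.

Xing, He, Fang, and Johansson \cite{xhfj} consider the gossip model with stubborn agents \cite{acfo} over the averaged graph of a stochastic block model (SBM). They show that time-averaged states separate the communities exactly when the stubborn agents of the two communities have different average states. They also observe that time averaging tolerates subsampling and noise. Their paper ends with two open problems: the case of equal stationary expectations, and dynamics over a sampled SBM.

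Xing and Johansson \cite{xj23} make progress on the second problem, using the concentration results of \cite{xjconc}. They obtain almost exact recovery when links within communities are much more likely than links between them. Their methods need a difference between the initial or the stubborn averages of the communities, and their guarantee for time averaging uses more than $n^3$ updates. These papers give no lower bounds. The protocols of \cite{becchetti} address a different task, in which the agents themselves run an averaging process to find their labels.

Recovery from an observed SBM is well understood \cite{abbe}. When the graph is hidden, covariance methods have been analyzed for independent graph signals \cite{wai,schaub}. Optimal sample complexities are known for independent samples from Ising blockmodels \cite{brs,ye}. Chevallier and Ost \cite{co} study one trajectory of binary chains on a dense random graph. They separate excitatory from inhibitory components with a number of observations that is linear in $n$ up to logarithms, and show that this is nearly optimal. In the Ising and binary models, the likelihood given the graph is explicit. Our data come from a hidden Markov process, whose likelihood sums over all unobserved interaction histories.

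We use the random-walk representation of gossip states \cite{acfo}, the second-moment identity for Gaussian mixtures \cite{ingster}, and the semidefinite programming argument of \cite{gv}. Labels are decoupled by the Edwards--Sokal construction \cite{es}, in the spirit of information percolation \cite{ab}. An expression of the form $d^2\log(1+n/d^2)$, which appears in our lower bound, is also the minimax rate for estimating a linear functional of a sparse Gaussian mean \cite{cct}.

\subsection{Contributions}

We address both open problems of \cite{xhfj} for two symmetric communities and two-valued stubborn states, under noisy observations. The results are the following.

1. We determine the stationary covariance over the SBM, both entrywise and in spectral norm (Proposition~\ref{prop}). It carries the community structure even when the stationary mean does not.

2. We give a polynomial-time algorithm that reaches any fixed accuracy with $O(\min\{\delta^{-2},d^2\log n,n\})$ snapshots of one trajectory (Theorem~\ref{upper}). The ratio of the two link probabilities may be any constant other than one.

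3. Our main result is a lower bound for all estimators (Theorem~\ref{lower}). It shows that the algorithm has optimal order for all power-law scalings of $d$ and $\delta$. It also determines the sample complexity of network reconstruction, and that of community recovery over the averaged graph of \cite{xhfj} (Theorem~\ref{main}).

When all agents have the same stationary expectation, the optimal numbers of snapshots are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $\log n\ll d\le n^{1/2-c}$ & $\sqrt n\le d\ll n$\\ \hline
$51\%$ of the labels & $\Theta(d^2\log n)$ & $\Theta(n)$\\
$99\%$ of the labels & $\Theta(d^2\log n)$ & $\Theta(n)$\\
all edges & $\Theta(d^2\log n)$ & $\Theta(d^2\log n)$
\end{tabular}
\end{center}
So asking only for the communities saves an unbounded factor of data in dense networks, but only a constant factor in sparse ones. The lower bounds are proved under a condition on the sampling period (Assumption~\ref{a2}).

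\subsection{Outline}

Section~\ref{s2} defines the model and the problem. Section~\ref{s3} studies the stationary moments, Section~\ref{s4} gives the algorithm, and Section~\ref{s5} states the upper and lower bounds. Section~\ref{s6} lists what remains open. The longer proofs are in the appendices.

\textbf{Notation.} We write $\one$ for the all-one vector, $\be_i$ for the $i$th unit vector, and $\II$ for an indicator. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. The entrywise inner product is $\langle\cdot,\cdot\rangle$, and $\sgn(0)=1$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters in Assumption~\ref{a1}(i) and on their subscripts.

\section{Problem Formulation}\label{s2}

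\subsection{Gossip Model with Stubborn Agents}

There are $n$ regular agents with states $X_i(t)\in[-1,1]$, $t\ge0$, and two stubborn agents with states $1$ and $-1$. Let $q$ be the averaging weight and put $\gamma:=1-q$. Each pair $\{i,j\}$ of regular agents has a Poisson clock of rate $w_{ij}=w_{ji}$, with $w_{ii}=0$. When the clock rings,
\[
(X_i,X_j)\ \leftarrow\ (qX_i+\gamma X_j,\ qX_j+\gamma X_i).
\]
Each regular agent $i$ also meets a stubborn agent at rate $\kappa$. It then updates by $X_i\leftarrow qX_i+\gamma S$, where $S\in\{\pm1\}$ is the state of the agent met. All clocks are independent. The sequence of updates is the usual discrete-time gossip model. For the rates below, one unit of time contains order $n$ updates.

\subsection{Communities}

The labels $z_1,\dots,z_n$ are independent and uniform on $\{\pm1\}$. Given $z$, the graph $\cG$ has independent edge indicators $a_{ij}$, $i<j$, and
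\[
\PP\{a_{ij}=1\mid z\}=p_{ij}:=(1+\theta z_iz_j)\frac dn,\qquad w_{ij}=\frac{a_{ij}}d .
\]
At each stubborn meeting of agent $i$, the state $S$ is drawn independently with mean $b+\delta z_i$. We call this the \emph{SBM case}. Only the links between regular agents are sampled, and both stubborn agents reach everyone. In the \emph{averaged case}, the rates are instead $w_{ij}=(1+\theta z_iz_j)/n$ for $i\ne j$. Statements refer to the SBM case unless we say otherwise.

\begin{rem}
The averaged case is the model of \cite{xhfj} in which each community has $\kappa n/2$ stubborn agents with states $\pm1$. If their averages in the two communities are $b\pm\delta_0$, then $\delta=|\theta\delta_0|$. The separation condition of \cite[Assumption~2]{xhfj} is therefore $\delta\neq0$.
\end{rem}

\subsection{Community Recovery from Noisy Snapshots}

The data are $Y=(Y(1),\dots,Y(m))$, where
\[
Y(k)=X(k\tau)+\sigma\xi(k)
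\]
and the $\xi(k)$ are standard Gaussian vectors, independent of each other and of everything else. The accuracy of $\hat z\in\{\pm1\}^n$ is the fraction of correct labels up to a global sign, namely $1/2+|\hat z^Tz|/(2n)$. Estimators may use the model parameters and $X(0)$.

\medskip
\noindent\textbf{Problem.} For $\varepsilon\in(0,1/2)$, find the smallest number $m_\varepsilon$ of snapshots from which some estimator has expected accuracy at least $1-\varepsilon$. Compare it with the smallest number $m_{\cG}$ from which some estimator outputs $\cG$ with probability at least $1/2$.

\section{Model Analysis}\label{s3}

This section describes the first two stationary moments. We work under the following conditions.

\begin{assum}\label{a1}
(i) The parameters $q\in(0,1)$, $\theta\in(-1,1)\setminus\{0\}$, $b\in(-1,1)$, and $\kappa,\tau,\sigma>0$ are fixed.\\
(ii) The parameters $d$ and $\delta$ may depend on $n$, with $\log n=o(d)$, $2\le d\le n/4$, and $0\le\delta\le1-|b|$.\\
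(iii) The initial state $X(0)\in[-1,1]^n$ is deterministic.
\end{assum}

Let $W=[w_{ij}]$. By the Chernoff and matrix Bernstein inequalities \cite{vershynin}, the following hold w.h.p.\ in both cases:
\begin{equation}\label{reg}
\begin{gathered}
|\one^Tz|\le n^{3/4},\qquad \max_{i,j}w_{ij}=o(1),\qquad \|W-(\one\one^T+\theta zz^T)/n\|=o(1),\\
\|W\one-\one\|_\infty=o(1),\qquad\|Wz-\theta z\|_\infty=o(1).
\end{gathered}
\end{equation}
In the SBM case, w.h.p.\ any two agents have at most $C(d^2/n+\log n)$ common neighbors. Hence
\begin{equation}\label{codeg}
\max_{i\ne j}[W^2]_{ij}=o(1/d)\qquad\text{if }d=o(n).
\end{equation}

For the rest of this section we condition on $(z,W)$. The linear part of an update is $I-\gamma(\be_i-\be_j)(\be_i-\be_j)^T$ or $I-\gamma\be_i\be_i^T$. Let $\Phi(t,s)$ be the ordered product of these nonnegative matrices over $(s,t]$. Put $L:=\diag(W\one)-W$ and $\Lambda:=L+\kappa I$. Then
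\begin{equation}\label{sde}
\mathrm dX=\gamma\big(-\Lambda X+\kappa(b\one+\delta z)\big)\,\mathrm dt+\mathrm dM,
\end{equation}
where $M$ is the martingale of compensated jumps. The matrix $\EE\Phi(t,0)=e^{-\gamma\Lambda t}$ is symmetric and nonnegative, with row sums $e^{-\gamma\kappa t}$. So two copies with the same clocks and stubborn states satisfy
\begin{equation}\label{forget}
\EE|X_i(t)-X_i'(t)|\le2e^{-\gamma\kappa t}.
\end{equation}
It follows that $X(t)$ and the sampled chain $X(k\tau)$ have the same unique stationary distribution. Denote its mean by $\bar x$ and its covariance by $\Sigma$, and set
\[
v:=\frac{\gamma\kappa(1-b^2)}{2q+\kappa(1+q)},\qquad\lambda:=\frac{qv\theta}{1+\kappa-\theta}\neq0 .
\]

\begin{prop}\label{prop}
Suppose that Assumption~\ref{a1} and \eqref{reg} hold.\\
(i) In both cases, $\bar x_i=b+\delta\big(\kappa z_i/(1+\kappa-\theta)+o(1)\big)$ uniformly in $i$.\\
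(ii) In both cases, if $\delta=o(1)$, then
\[
\Big\|\Sigma-vI-\frac{qv}{\kappa}\frac{\one\one^T}{n}-\lambda\frac{zz^T}n\Big\|=o(1).
\]
(iii) In the SBM case, if $\delta=o(1)$, $d=o(n)$, and \eqref{codeg} holds, then uniformly in $i\ne j$,
\[
\Sigma_{ij}=\frac{qv}{1+\kappa}\,\frac{a_{ij}}d+o(1/d).
\]
\end{prop}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\begin{rem}
The labels thus leave three traces: a shift of order $\delta$ in the mean, a covariance of order $1/d$ on each edge, and a rank-one component of constant size in the covariance. The last two persist when $\delta=0$.
\end{rem}

\section{Recovery Algorithm}\label{s4}

The algorithm has one rule for each of the three traces. Define
\[
\bar Y:=\frac1m\sum_{k=1}^mY(k),\qquad\hat\Sigma:=\frac1m\sum_{k=1}^m(Y(k)-\bar Y)(Y(k)-\bar Y)^T.
\]

\begin{alg}\label{algo}
Apply rule (A), (B), or (C) according to whether $\delta^{-2}$, $d^2\log n$, or $n$ is smallest, with $0^{-2}=\infty$. In the averaged case, omit (B).

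(A) \emph{Time averages.} Output $\hat z_i=\sgn(\bar Y_i-\one^T\bar Y/n)$.

(B) \emph{Edges.} Let $\hat\cG$ consist of the pairs $i\neq j$ with $\hat\Sigma_{ij}>\frac12\max_{k\ne l}\hat\Sigma_{kl}$. Apply an exact recovery algorithm for the SBM to $\hat\cG$.

(C) \emph{Collective fluctuations.} Let $\hat Z$ maximize $\sgn(\theta)\langle\hat\Sigma,Z\rangle$ subject to $Z\succeq0$, $Z_{ii}=1$ for all $i$, and $\one^TZ\one\le n^{3/2}$. Output the signs of a leading eigenvector of $\hat Z$.
\end{alg}

\begin{rem}\label{thin}
Rule (A) is the recovery step of \cite{xhfj}. For rule (B), recall that exact recovery is possible in polynomial time when the link probabilities are $\alpha_1\log n/n$ and $\alpha_2\log n/n$ with $|\sqrt{\alpha_1}-\sqrt{\alpha_2}|>\sqrt2$ \cite{as}. Keeping each edge of $\cG$ with probability $C\log n/d$, for a large $C$, produces such a graph.
\end{rem}

\section{Sample-Complexity Analysis}\label{s5}

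We begin with the concentration of the empirical moments along one trajectory.

\begin{lem}\label{conc}
Suppose that Assumption~\ref{a1} holds, and condition on $(z,W)$ satisfying \eqref{reg}.\\
(i) For every $\eta\in(0,1]$, each of $\bar Y_i-\bar x_i$, $\one^T(\bar Y-\bar x)/n$, and $\hat\Sigma_{ij}-\Sigma_{ij}$ with $i\ne j$ exceeds $\eta$ in absolute value with probability at most $Ce^{-c\eta^2m}$.\\
(ii) If $\eta\in(0,1)$ is fixed and $m\ge C_\eta n$, then w.h.p.
\[
\max_{u,u'\in\{\pm1\}^n}|u^T(\hat\Sigma-\Sigma-\sigma^2I)u'|\le\eta n .
\]
\end{lem}

\begin{thm}[Upper bounds]\label{upper}
Suppose that Assumption~\ref{a1} holds.\\
(i) Rule (A) has expected accuracy at least $1-Ce^{-c\delta^2m}-o(1)$.\\
(ii) If $\delta=o(1)$, $d=o(n)$, and $m\ge Cd^2\log n$, then rule (B) gives $\hat\cG=\cG$ and $\hat z=\pm z$ w.h.p.\\
(iii) If $\delta=o(1)$ and $m\ge C_\varepsilon n$, then rule (C) has accuracy at least $1-\varepsilon$ w.h.p.\\
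Parts (i) and (iii) also hold in the averaged case.
\end{thm}

\begin{proof}
Lemma~\ref{conc} and Theorem~\ref{upper} are proved in Appendix~\ref{appB}.
\end{proof}

\begin{rem}
Rule (C) also leads to an estimate of the interaction parameter. If $\delta=o(1)$ and $m/n\to\infty$, then Proposition~\ref{prop}(ii), Lemma~\ref{conc}(ii), and Theorem~\ref{upper}(iii) give
\[
\frac{\hat z^T\hat\Sigma\hat z-\tr\hat\Sigma}{\one^T\hat\Sigma\one-\tr\hat\Sigma}\to\frac{\kappa\theta}{1+\kappa-\theta}
\]
in probability. Given $\kappa$, this determines $\theta$ without knowledge of $q$, $b$, or $\sigma$.
\end{rem}

Algorithm~\ref{algo} ignores higher moments and temporal correlations, and makes no attempt to infer individual interactions. The next theorem limits what any such refinement can gain. It uses one more condition.

\begin{assum}\label{a2}
$\kappa\tau\sigma^2\ge2048$.
\end{assum}

The constant is not optimized. Any noise level $\sigma>0$ is allowed if the sampling period is a large enough constant, and any sampling period is allowed if the noise is large enough.

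\begin{thm}[Lower bounds]\label{lower}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Let $\hat z$ and $\hat\cG$ be arbitrary estimators.\\
(i) If $m\le d^3$, then
\[
\EE\Big(\frac{\hat z^Tz}n\Big)^2\le C\sqrt{d^2\Big(\delta^2+\frac1n\Big)\big(e^{Cm/d^2}-1\big)}+\frac{C(\log d)^5}{d}+\frac1n .
\]
(ii) If $m\le d^3$, then $\PP\{\hat\cG=\cG\}\le Ce^{Cm/d^2}/n+o(1)$.\\
(iii) In the averaged case, $\EE(\hat z^Tz/n)^2\le C\sqrt{m(\delta^2+1/n)}+1/n$ for every $m$.
\end{thm}

\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\begin{rem}
The proof measures the effect of adding one edge whose clock is hidden. This effect has second moment $e^{O(m/d^2)}$, because two independent clocks of rate $1/d$ ring close together only about $m/d^2$ times. Changing a label alters order $d$ edges, however, so a bound for one edge is not enough. The main step is to show that edges leading into the two communities have effects that cancel, up to a relative error of order $\delta^2+1/n$ in mean square.
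\end{rem}

Combining the two theorems answers the problem of Section~\ref{s2}.

\begin{thm}[Sample complexity]\label{main}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Fix $\varepsilon\in(0,1/2)$, and let $N:=\min\{\delta^{-2},n\}$.\\
(i) For all large $n$,
\[
c_\varepsilon\,d^2\log(1+N/d^2)\le m_\varepsilon\le C_\varepsilon\min\{N,\ d^2\log n\}.
\]
In particular,
\[
m_\varepsilon=\Theta\big(\min\{\delta^{-2},\ d^2\log n,\ n\}\big)
\]
if $N=O(d^2)$, or if $N\ge d^2n^{c}$ for some fixed $c>0$. One of these holds whenever $d$ is of the order of a power of $n$, and $\delta$ is zero or of the order of a power of $n$.\\
(ii) If $\delta=o(1)$ and $d=o(n)$, then $m_\cG=\Theta(d^2\log n)$.\\
(iii) In the averaged case, $m_\varepsilon=\Theta(N)$.
\end{thm}

\begin{proof}
Algorithm~\ref{algo} uses (B) or (C) only if $\delta^2\le\max\{1/n,1/(d^2\log n)\}$, and it uses (B) only if $d\le\sqrt n$. So Theorem~\ref{upper} gives all the upper bounds.

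Expected accuracy $1-\varepsilon$ implies $\EE(\hat z^Tz/n)^2\ge(1-2\varepsilon)^2$. Suppose that $Cm\le\eta d^2\log(1+N/d^2)$, with $C$ from Theorem~\ref{lower}(i) and $\eta\le1$. Then $m\le d^3$ for large $n$, and $e^{Cm/d^2}-1\le\eta N/d^2$. Since $\delta^2+1/n\le2/N$, that theorem gives $\EE(\hat z^Tz/n)^2\le C\sqrt{2\eta}+o(1)$. Taking $\eta$ small proves the lower bound in (i). The other two lower bounds are immediate from Theorem~\ref{lower}(ii) and (iii).
\end{proof}

\begin{rem}
Let $\delta=0$ and $d\le n^{1/2-c}$. With a small multiple of $d^2\log n$ snapshots, every estimator has expected accuracy $1/2+o(1)$. With a large multiple, all edges and all labels are recovered. So in this regime the order $d^2\log n$ is optimal for exact recovery as well.
\end{rem}

\section{Conclusion and Future Work}\label{s6}

We determined the order of the number of noisy snapshots needed to recover two communities from one gossip trajectory. The optimum is attained by time averages, by reconstructing the edges, or by collective fluctuations. Without a difference in mean opinions, the degree $\sqrt n$ separates the last two regimes.

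Three questions remain open for this model. We do not know whether the lower bounds hold without Assumption~\ref{a2}. In the window $d^2\ll N\le d^2n^{o(1)}$, our bounds differ by a factor of at most order $\log n$. Finally, we have not determined the optimal order for exact recovery when $N=O(d^2)$. Bounded degrees and more than two communities are also natural next steps.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{appA}

By \eqref{sde}, $\Lambda\bar x=\kappa(b\one+\delta z)$. We have $\Lambda\one=\kappa\one$ and $\|\Lambda^{-1}\|_\infty=1/\kappa$. By \eqref{reg}, $\|\Lambda z-(1+\kappa-\theta)z\|_\infty=o(1)$. This proves (i).

The predictable covariation of $M$ is $\gamma^2Q(X(t))\,\mathrm dt$, where
\[
Q(x):=\sum_{i<j}w_{ij}(x_i-x_j)^2(\be_i-\be_j)(\be_i-\be_j)^T+\kappa\diag\big(1-2(b+\delta z_i)x_i+x_i^2\big).
\]
Let $\bar Q$ be the stationary mean of $Q(X)$. Then \eqref{sde} gives
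\begin{equation}\label{lyap}
\Lambda\Sigma+\Sigma\Lambda=\gamma\bar Q.
\end{equation}
Write $\Sigma=\diag(v_i)+\Gamma$, where $\Gamma$ has zero diagonal. Let $D_{ij}\le4$ be the stationary mean of $(X_i-X_j)^2$. The off-diagonal part of \eqref{lyap} is $\Gamma=\mathcal L\Gamma+B$, where $\mathcal L\Gamma$ and $B$ have zero diagonal and, for $i\neq j$,
\[
[\mathcal L\Gamma]_{ij}=\frac{[W\Gamma+\Gamma W]_{ij}}{\Lambda_{ii}+\Lambda_{jj}},\qquad B_{ij}=\frac{w_{ij}(v_i+v_j-\gamma D_{ij})}{\Lambda_{ii}+\Lambda_{jj}}.
\]
Since $\Lambda_{ii}=\kappa+\sum_jw_{ij}\le C$, the linear map $\mathcal L$ contracts the largest absolute entry by a factor $1-c$. Hence $\max|\Gamma_{ij}|\le C\max w_{ij}=o(1)$. As $\delta=o(1)$, part (i) now gives $D_{ij}=v_i+v_j+o(1)$.

The diagonal part of \eqref{lyap} becomes
\[
(1+q)(1+\kappa)v_i-\gamma\sum_jw_{ij}v_j=\gamma\kappa(1-b^2)+o(1).
\]
This system is strictly diagonally dominant with a constant margin, and the constant $v$ solves it up to $o(1)$. Therefore $v_i=v+o(1)$ uniformly in $i$.

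It follows that $B_{ij}=w_{ij}(qv/(1+\kappa)+o(1))$. Moreover, $\Gamma-B=(I-\mathcal L)^{-1}\mathcal LB$ and $|[\mathcal LB]_{ij}|\le C[W^2]_{ij}$. So \eqref{codeg} gives (iii).

The symmetric matrix $\bar Q-2vL-\kappa(1-b^2+v)I$ has absolute row sums $o(1)$, hence spectral norm $o(1)$. Since $\Lambda\succeq\kappa I$, the solution of \eqref{lyap} is a Lipschitz function of $\bar Q$ in spectral norm. Thus, up to $o(1)$ in that norm, $\Sigma$ equals
\[
\frac\gamma2\Lambda^{-1}\big(2vL+\kappa(1-b^2+v)I\big)=vI+qv(I-L)\Lambda^{-1}.
\]
By \eqref{reg}, $I-L$ is within $o(1)$ of $(\one\one^T+\theta zz^T)/n$, and $\one^Tz/n=o(1)$. Substituting gives (ii). \qed

\section{Proofs of Lemma~\ref{conc} and Theorem~\ref{upper}}\label{appB}

\subsection{Proof of Lemma~\ref{conc}}

For (i) we use \cite[Lemma~1]{xhfj}, which is based on \cite{go}. Consider a Markov chain $(x_k)$ on a compact space with unique stationary distribution $\pi$. If $|\sum_{k\ge0}(\EE_xf(x_k)-\pi f)|\le G$ for all starting points $x$, and $m\eta>2G$, then the average of $f$ over $m$ steps differs from $\pi f$ by at least $\eta$ with probability at most $2\exp\{-(m\eta-2G)^2/(2mG^2)\}$.

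By \eqref{forget}, this applies to the chain $X(k\tau)$ with $G=C$, for the functions $x_i$, $x_ix_j$, and $\one^Tx/n$. Given $X$, the remaining terms of the empirical moments in (i) are averages of independent centered Gaussian variables or of products of two independent ones. Bernstein's inequality bounds these terms and proves (i).

For (ii), put $U(k):=X(k\tau)-\bar x$, $P:=e^{-\gamma\tau\Lambda}$, and $\rho:=e^{-\gamma\kappa\tau}=\|P\|_\infty$. Let $\cF_k$ be the history of the process and the noise up to snapshot $k$. By \eqref{sde},
\[
U(k)=PU(k-1)+\zeta_k,\qquad\zeta_k:=\int_{(k-1)\tau}^{k\tau}e^{-\gamma\Lambda(k\tau-s)}\,\mathrm dM(s).
\]
Fix $u$ with $\|u\|_\infty\le1$.

\emph{Step 1: the innovations are sub-Gaussian.} The martingale defining $u^T\zeta_k$ has jumps of size at most $4$ and predictable quadratic variation at most $Cn$. Freedman's inequality \cite{freedman} gives
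\[
\PP\{|u^T\zeta_k|>x\sqrt n\mid\cF_{k-1}\}\le2\exp\{-cx^2/(1+x/\sqrt n)\}.
\]
The entries of $\zeta_k=X(k\tau)-\EE\{X(k\tau)\mid\cF_{k-1}\}$ lie in $[-2,2]$, so only $x\le2\sqrt n$ matters. Hence
\begin{equation}\label{subg}
\EE\{\exp(c(u^T\zeta_k)^2/n)\mid\cF_{k-1}\}\le2 .
\end{equation}

\emph{Step 2: an energy bound.} Let $N_l^2:=n^{-1}\sum_{k=1}^m(\rho^{-l}u^TP^l\zeta_k)^2$. Iterating \eqref{subg} gives $\EE e^{cN_l^2}\le2^m$. By convexity, the same bound holds with $(1-\rho)\sum_{l\ge0}\rho^lN_l$ in place of $N_l$. Now use $U(k)=P^kU(0)+\sum_{l<k}P^l\zeta_{k-l}$, the triangle inequality in $\ell^2$, and Markov's inequality. With probability at least $1-e^{-m}$,
\begin{equation}\label{energy}
\frac1n\sum_{k=0}^m(u^TU(k))^2\le C(m+n).
\end{equation}

\emph{Step 3: conditional covariances.} By \eqref{sde},
\[
\operatorname{Cov}\{X(t)\mid X(0)=x\}=\gamma^2\int_0^te^{-\gamma\Lambda(t-s)}\,\EE_xQ(X(s))\,e^{-\gamma\Lambda(t-s)}\,\mathrm ds .
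\]
Bounding row sums by \eqref{forget} gives $\|\EE_xQ(X(s))-\bar Q\|\le Ce^{-\gamma\kappa s}$. So this covariance is within $Ce^{-\gamma\kappa t}$ of $\Sigma$ in spectral norm, uniformly in $x$.

\emph{Step 4: blocking.} Choose an integer $K\ge1$ with $\rho^K\le\eta$, and let $m\ge C_\eta n$. Write
\[
y_k:=u^T(Y(k)-\bar x)/\sqrt n=y_k'+y_k'',\qquad y_k'':=\EE\{y_k\mid\cF_{\max(k-K,0)}\}.
\]
The indices $k\le K$ contribute at most $Cn$ to $\sum_k(y_k'')^2$. For the other indices, apply \eqref{energy} to $\rho^{-K}P^Ku$. This gives $m^{-1}\sum_k(y_k'')^2\le C\eta^2$ with probability at least $1-e^{-m}$.

Given $\cF_{\max(k-K,0)}$, the variable $y_k'$ is centered. It is sub-Gaussian with a constant parameter, by \eqref{subg} and $\sum_l\rho^l<\infty$. For $k\ge K$, Step~3 shows that its conditional variance is within $C\eta$ of $s_u:=u^T(\Sigma+\sigma^2I)u/n\le C$. Apply the Bernstein inequality for martingale differences along each residue class of $k$ modulo $K$. We obtain
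\[
\Big|\frac1m\sum_ky_k'\Big|+\Big|\frac1m\sum_k(y_k')^2-s_u\Big|\le C\eta,
\]
except with probability $4Ke^{-c\eta^2m/K}$.

Since $u^T\hat\Sigma u/n$ is the empirical variance of the $y_k$, it is within $C\eta$ of $s_u$ on these two events. For $C_\eta$ large, a union bound makes this true w.h.p.\ for all $u\in\{0,\pm1\}^n$. Given $u,u'\in\{\pm1\}^n$, apply the estimate to $(u\pm u')/2$ and subtract. Rescaling $\eta$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{upper}}

We may assume \eqref{reg} and, for (ii), also \eqref{codeg}. Part (i) follows from Proposition~\ref{prop}(i) and Lemma~\ref{conc}(i), with $\eta$ a small multiple of $\delta$.

For (ii), let $s:=qv/((1+\kappa)d)$. Proposition~\ref{prop}(iii), Lemma~\ref{conc}(i), and a union bound give $|\hat\Sigma_{ij}-sa_{ij}|<s/8$ for all $i\ne j$ w.h.p. Then $\hat\cG=\cG$, and Remark~\ref{thin} gives $\hat z=\pm z$ w.h.p.

For (iii), Grothendieck's inequality states that $|\langle E,Z\rangle|\le2\max_{u,u'\in\{\pm1\}^n}|u^TEu'|$ for every matrix $E$ and every $Z\succeq0$ with unit diagonal \cite{gv}. By Lemma~\ref{conc}(ii) and Proposition~\ref{prop}(ii), w.h.p.\ every feasible $Z$ therefore satisfies
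\[
\big|\langle\hat\Sigma,Z\rangle-(v+\sigma^2)n-\lambda z^TZz/n\big|\le2\eta n+o(n).
\]
The matrix $zz^T$ is feasible and $\sgn\lambda=\sgn\theta$. So $z^T\hat Zz\ge(1-\eta')n^2$, where $\eta':=5\eta/|\lambda|$. As $\tr\hat Z=n$, the eigenvalues other than the largest sum to at most $\eta'n$. A unit leading eigenvector $\hat u$ thus satisfies $(\hat u^Tz)^2\ge(1-2\eta')n$. For one choice of sign, $\|\sqrt n\,\hat u\mp z\|^2\le4\eta'n$. Each wrong label contributes at least $1$ to this squared distance, so taking $\eta$ small completes the proof. \qed

\section{Proof of Theorem~\ref{lower}}\label{appC}

Throughout this appendix $m\le d^3$. We write $\Psi:=e^{Cm/d^2}-1$ for a large enough $C$, and $\nu:=\gamma\kappa/4$. Estimators may be taken deterministic, by conditioning on their internal randomness.

\subsection{Random walks}

Given the clocks, a \emph{walker} starts at an agent and moves forward or backward in time. When an edge at its position rings, it crosses that edge with probability $\gamma$. When its position has a stubborn meeting, it dies with probability $\gamma$. Different walkers use independent coins.

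The update rule gives two identities. First, $[\Phi(t,s)]_{ji}$ is the probability that a forward walker started at $(i,s)$ is alive and at $j$ at time $t$. Second, $X_i(s)$ is the expected \emph{value} of a backward walker started at $(i,s)$, given the clocks and stubborn states. The value is the stubborn state at the meeting where the walker dies, or $X_j(0)$ if it reaches time $0$ at agent $j$.

All agents meet stubborn agents at the same rate. So, given the edge clocks, each walker dies at rate $\gamma\kappa=4\nu$.

\subsection{Adding one edge}

Fix the labels, the graph, and arbitrary means of the stubborn states. Add an edge $e=\{i,j\}$ with an independent clock $\cP$ of rate $1/d$ on $[0,m\tau]$, and keep all other randomness. Let $X^{+e}$, $Y^{+e}$, and $\Phi_e$ refer to the new system.

The difference $X^{+e}-X$ is multiplied by the linear part of each update of the new system. At each $s\in\cP$ it also gains $\gamma(X_j(s)-X_i(s))(\be_i-\be_j)$. Hence
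\begin{equation}\label{duhamel}
X^{+e}(k\tau)-X(k\tau)=\gamma\sum_{s\in\cP,\,s\le k\tau}(X_j(s)-X_i(s))\,\Phi_e(k\tau,s)(\be_i-\be_j).
\end{equation}
Let $\ell_0:=(\log d)/\nu$. Define $\cP_k:=\cP\cap(k\tau-\ell_0,k\tau]$ if this set has at most four points, and $\cP_k:=\emptyset$ otherwise. Let $\mu_e(k)$ be the right side of \eqref{duhamel} with the sum restricted to $\cP_k$. Stack these vectors into $\mu_e\in\mathbb R^{nm}$, stack the noise into $\xi$, and put
\[
R_e:=\EE_{\cP}\exp\Big\{\frac{\langle\mu_e,\xi\rangle}\sigma-\frac{\|\mu_e\|^2}{2\sigma^2}\Big\},
\]
where only $\cP$ is integrated out.

\begin{lem}\label{add}
For every measurable $g$ with $|g|\le1$,
\[
\big|\EE\{g(Y^{+e})\mid z,\cG\}-\EE\{g(Y)R_e\mid z,\cG\}\big|\le C(\log d)^5/d^2 .
\]
\end{lem}

\begin{proof}
By the Gaussian shift formula, the second expectation is that of $g(Y+\mu_e)$. Some window contains five points with probability at most $m(\ell_0/d)^5\le C(\log d)^5/d^2$. Otherwise only the terms with $s\le k\tau-\ell_0$ have been dropped from \eqref{duhamel}. Since walkers die at rate $4\nu$, these terms have total expected $\ell^1$ norm at most
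\[
\frac{4m}d\int_{\ell_0}^\infty e^{-4\nu t}\,\mathrm dt\le\frac C{d^2}.
\]
Finally, $|\EE g(x+\sigma\xi)-\EE g(x'+\sigma\xi)|\le\|x-x'\|/\sigma$ for all $x,x'$.
\end{proof}

For a pair $f$, possibly equal to $e$, define $\mu_f'$ and $\Phi_f'$ in the same way from an independent copy $\cP'$ of $\cP$. Integrating over $\xi$ gives
\begin{equation}\label{second}
\EE_\xi\{(R_e-1)(R_f-1)\}=\EE_{\cP,\cP'}F_{ef},\qquad F_{ef}:=\exp\{\langle\mu_e,\mu_f'\rangle/\sigma^2\}-1.
\end{equation}

\subsection{Expansion of the second moment}

Let $\mathcal A$ be the set of indices $\alpha=(k,s,s',i,i',j,j')$ with $1\le k\le m$, $s\in\cP_k$, $s'\in\cP_k'$, $i,j\in e$, and $i',j'\in f$. There are at most $256$ indices for each $k$. By \eqref{duhamel},
\[
\langle\mu_e,\mu_f'\rangle=\gamma^2\sum_{\alpha\in\mathcal A}\pm T_\alpha,\qquad T_\alpha:=X_i(s)X_{i'}(s')\big\langle\Phi_e(k\tau,s)\be_j,\Phi'_f(k\tau,s')\be_{j'}\big\rangle,
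\]
with signs depending only on $\alpha$. As $|T_\alpha|\le1$, the series
\begin{equation}\label{series}
F_{ef}=\sum_{r\ge1}\frac{(\gamma^2/\sigma^2)^r}{r!}\sum_{\alpha_1,\dots,\alpha_r\in\mathcal A}\pm T_{\alpha_1}\cdots T_{\alpha_r}
\end{equation}
can be integrated term by term.

Condition on $\cP,\cP'$ and fix $\alpha_1,\dots,\alpha_r$. For each of these indices start four walkers. Two go backward from $(i,s)$ and $(i',s')$ in the original system. Two go forward from $(j,s)$ and $(j',s')$ until time $k\tau$, in the systems with the added clocks $\cP$ and $\cP'$, respectively. Let $V$ be the product of the $2r$ backward values. Let $\cM$ be the event that, for each index, the two forward walkers survive and end at the same agent. Then $T_{\alpha_1}\cdots T_{\alpha_r}$ is the expectation of $V\II_\cM$ over the coins.

Associate with an index the interval $[\min(s,s'),k\tau]$. Let $J=J(\alpha_1,\dots,\alpha_r)$ be the length of the union of the $r$ intervals. Suppose that we first draw the forward paths, ignoring deaths. At each time in the union, select the first forward walker, in a fixed order, whose path covers that time. Given the paths, the selected walker receives a lethal stubborn meeting at rate $4\nu$. Hence
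\begin{equation}\label{survive}
\PP\{\cM\mid z,\cG,\text{edge clocks},\text{forward paths}\}\le e^{-4\nu J}.
\end{equation}

The next lemma sums such bounds. It is the only place where Assumption~\ref{a2} is used.

\begin{lem}\label{sum}
$\displaystyle\EE\sum_{r\ge1}\frac{(2\gamma^2/\sigma^2)^r}{r!}\sum_{\alpha_1,\dots,\alpha_r\in\mathcal A}e^{-\nu J}\le\Psi$.
\end{lem}

\begin{proof}
Let $\mathcal K$ be an independent Poisson process of rate $\nu$ on $\mathbb R$. Then $e^{-\nu J}$ is the probability that $\mathcal K$ misses all $r$ intervals. So the left side equals $\EE\exp\{2\gamma^2A/\sigma^2\}-1$, where $A$ counts the indices whose interval is missed by $\mathcal K$.

Let $B_k$ indicate that both $\cP$ and $\cP'$ have a point between $k\tau$ and the last point of $\mathcal K$ before $k\tau$. Then $A\le256\sum_kB_k$. It suffices to bound $\EE e^{\beta\sum_kB_k}$ with $\beta:=512\gamma^2/\sigma^2$. Assumption~\ref{a2} gives $\beta<\nu\tau$.

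The time since the last point of $\mathcal K$ is exponential, so $\EE B_k\le\omega:=2/(\nu d)^2$. Put $\rho_0:=e^{-\nu\tau}$, and let $k'>k$. Given the three processes up to time $k\tau$, the probability of $B_{k'}=1$ is at most $\rho_0^{k'-k}+\omega$. The two terms correspond to $\mathcal K$ missing or hitting $(k\tau,k'\tau]$. With $x:=e^\beta-1$, we get
\[
\EE\prod_{k=1}^m(1+xB_k)\le1+\sum_{p\ge1}\ \sum_{k_1<\dots<k_p}x^p\omega\prod_{h=2}^p\big(\rho_0^{k_h-k_{h-1}}+\omega\big).
\]
Expand the last product, and let each factor $\omega$ start a new run of indices. The total weight of all runs with a given first index is at most
\[
x\omega\sum_{h\ge0}\Big(\frac{x\rho_0}{1-\rho_0}\Big)^h\le C\omega,
\]
where the series converges because $e^\beta\rho_0<1$. Summing over the set of first indices bounds the expectation by $(1+C\omega)^m\le e^{Cm/d^2}$.
\end{proof}

From \eqref{series}, \eqref{survive}, and Lemma~\ref{sum} we obtain, for all pairs $e,f$,
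\begin{equation}\label{diag}
|\EE\{F_{ef}\mid z,\cG\}|\le\Psi.
\end{equation}

\subsection{Cancellation between the communities}

For $|\varphi|\le|\theta|$, define the \emph{$\varphi$-model} by modifying agent $1$. Its link probabilities are $p_{1j}=(1+\varphi z_j)d/n$, and the stubborn states it meets have mean $b$. The labels $z_2,\dots,z_n$ remain independent and uniform, and we set $z_1:=1$.

\begin{lem}\label{cancel}
Let $1,j,l$ be distinct. Let $\EE'$ denote expectation in the $\varphi$-model with $p_{1j}$ and $p_{1l}$ replaced by zero. Then
\[
\big|\EE'\{z_jz_lF_{\{1,j\}\{1,l\}}\}\big|\le C(\delta^2+1/n)\Psi.
\]
\end{lem}

\begin{proof}
Condition on $\cP,\cP'$ and fix $\alpha_1,\dots,\alpha_r$. We show that
\begin{equation}\label{goal}
|\EE'\{z_jz_lV\II_\cM\}|\le C(\delta^2+1/n)\,r^2(1+J)^2e^{-2\nu J}.
\end{equation}
Since $r^2(1+J)^2e^{-2\nu J}\le C2^re^{-\nu J}$, the lemma then follows from \eqref{series} and Lemma~\ref{sum}.

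\emph{Step 1: exploration.} Follow the walkers one at a time, inspecting only the coins and the clocks at the current position. Do this in three phases. First draw the forward paths, ignoring deaths. Next reveal the stubborn meetings and coins along these paths, which determines $\cM$. Finally run the backward walkers until they die or reach time $0$. The stubborn states are not revealed.

Let $\cT$ be the record of the exploration, and $\ell$ the total duration of all paths. Let $H$ be the set of edges of $\cG$ seen to ring. Let $\cS$ consist of $1,j,l$ and the endpoints of these edges. All walkers start in $\{1,j,l\}$ and the added edges stay in this set, so the walkers never leave $\cS$.

Let $h_u$ be the length of the set of times at which agent $u$ was occupied. Let $h_e$ be the length of the set of times at which the pair $e$ was inspected. Then
\begin{equation}\label{times}
h_{\{u,u'\}}\le h_u+h_{u'},\qquad\sum_uh_u\le\ell,\qquad h_u=0\ \text{ for }u\notin\cS.
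\end{equation}

\emph{Step 2: the labels given the record.} Given $z$, different pairs are independent, and what is inspected next depends only on what has been seen. So the likelihood of $\cT$ is a product over pairs, up to a factor that does not involve $z$. A pair $e\in H$ contributes $p_e$. A pair $e\notin H$ contributes $1-p_e(1-e^{-h_e/d})$, the probability that it is silent while inspected.

Write $z_e$ for the product of the two labels of $e$. Let $\theta_e=\varphi$ if $1\in e$, and $\theta_e=\theta$ otherwise. Then
\[
\PP'\{z\mid\cT\}\ \propto\ \prod_{e\in H}(1+\theta_ez_e)\prod_{e\notin H}(1+\psi_ez_e),
\]
where the $\psi_e$ are determined by $\cT$ and vanish for the two deleted pairs. Because $d/n\le1/4$, we have $|\psi_e|\le\min\{1/3,\ 4h_e/(3n)\}$.

Given $(z,\cT)$, declare each $e\notin H$ \emph{open} independently, with probability
\begin{equation}\label{open}
\frac{2|\psi_e|}{1+|\psi_e|}\,\II_{[\psi_ez_e>0]}\le\frac{3h_e}n .
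\end{equation}
Let $\cO$ be the set of open pairs. In the joint law of $(z,\cO)$ given $\cT$, an open pair has weight $2|\psi_e|\II_{[\psi_ez_e>0]}$. Any other pair outside $H$ has weight $1-|\psi_e|$. Consequently, given $(\cT,\cO)$, the law of $z$ is invariant under reversing all labels in any connected component of $H\cup\cO$ that does not contain agent $1$.

\emph{Step 3: cancellation.} Given $(z,\cT,\cO)$, the mean of $V$ has the form $V_0\prod(b+\delta z_u)$. Here $|V_0|\le1$ depends only on $\cT$. The product runs over those meetings, at agents $u\ne1$, where an odd number of backward walkers die. It has at most $2r$ factors, all in $[-1,1]$.

Let $\cB$ be the event that two of $1,j,l$ are connected in $H\cup\cO$. Outside $\cB$, average $z_jz_l\prod(b+\delta z_u)$ over the four ways of reversing the components of $j$ and $l$. If one of these components carries $k$ factors, it contributes in absolute value
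\[
\tfrac12\Big|\prod(b+\delta z_u)-\prod(b-\delta z_u)\Big|\le k\delta .
\]
The two values of $k$ sum to at most $2r$, so the average is at most $r^2\delta^2$ in absolute value. By \eqref{survive},
\begin{equation}\label{split}
|\EE'\{z_jz_lV\II_\cM\}|\le r^2\delta^2e^{-4\nu J}+\PP'\{\cM\cap\cB\}.
\end{equation}

\emph{Step 4: connections are rare.} Say that a \emph{collision} occurs when the exploration finds a new edge between two agents that are already in $\cS$. Without a collision, $H$ is a forest with three components rooted at $1,j,l$. Every open pair has an endpoint in $\cS$. So $\cB$ requires a collision, an open pair inside $\cS$, or two open pairs joining $\cS$ to the same outside agent. By \eqref{times} and \eqref{open}, the last two possibilities have probability at most $C(|\cS|\ell+\ell^2)/n$ given $(z,\cT)$.

Given $z$ and the exploration so far, a pair that has not been seen to ring is an edge with probability at most $p_e$. It is therefore discovered at rate at most $p_e/d\le2/n$ while it is inspected. Thus, per unit of path duration, $\cS$ grows at rate at most $2$, and collisions occur at rate at most $2|\cS|/n$.

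The first phase has a deterministic duration $\ell_1\le2rJ$. It contains a collision with probability at most $2\ell_1(3+2\ell_1)/n$. Given this phase, $\cM$ has probability at most $e^{-4\nu J}$ by \eqref{survive}. The event $\cM$ is determined before the third phase. So the probability of $\cM$ together with a collision in that phase is at most $2\EE'\{\II_\cM|\cS|\ell\}/n$. Altogether,
\begin{equation}\label{bad}
\PP'\{\cM\cap\cB\}\le\frac Cn\Big((1+\ell_1)^2e^{-4\nu J}+\EE'\{\II_\cM(|\cS|+\ell)^2\}\Big).
\end{equation}

Each backward duration is dominated by an exponential variable of rate $4\nu$. Minkowski's inequality gives $(\EE'\ell^4)^{1/4}\le Cr(1+J)$. The growth of $\cS$ is dominated by a Poisson process $\Pi$ of rate $2$. Hence $|\cS|\le3+3\ell+\sup_t(\Pi(t)-3t)$, and this supremum has an exponential tail. So $(\EE'|\cS|^4)^{1/4}\le Cr(1+J)$ as well.

By the Cauchy--Schwarz inequality and \eqref{survive}, the expectation in \eqref{bad} is at most $Cr^2(1+J)^2e^{-2\nu J}$. Together with \eqref{split}, this proves \eqref{goal}.
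\end{proof}

\subsection{Proof of part (i)}

Let $g=g(Y,z_2,\dots,z_n)$ satisfy $|g|\le1$. We bound $\EE\{z_1g\}$ in the original model.

First replace the mean $b+\delta z_1$ of the stubborn states met by agent $1$ with $b$. There are $\kappa\tau m$ such meetings on average, and each costs at most $\delta^2/(1-b^2)$ in relative entropy. After this change, conditioning on $z_1=\pm1$ gives the $\varphi$-model with $\varphi=\pm\theta$. Writing $\EE_\varphi$ for expectation in that model, Pinsker's inequality gives
\begin{equation}\label{interp}
|\EE\{z_1g\}|\le C\delta\sqrt m+\tfrac12|\EE_\theta g-\EE_{-\theta}g|.
\end{equation}

Given the labels, the expectation of $g$ is affine in each $p_{1j}$. Put $c_j:=z_j(1-a_{1j})/(1-p_{1j})$, so that $|c_j|\le2$. Suppressing the label arguments of $g$, we have
\[
\frac{\mathrm d}{\mathrm d\varphi}\EE_\varphi g=\frac dn\sum_{j\ne1}\EE_\varphi\big\{c_j\big(g(Y^{+\{1,j\}})-g(Y)\big)\big\}.
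\]
By Lemma~\ref{add}, the Cauchy--Schwarz inequality, and \eqref{second},
\[
\Big|\frac{\mathrm d}{\mathrm d\varphi}\EE_\varphi g\Big|\le\frac dn\Big(\sum_{j,l\neq1}\EE_\varphi\{c_jc_lF_{\{1,j\}\{1,l\}}\}\Big)^{1/2}+\frac{C(\log d)^5}d .
\]
Each term with $j=l$ is at most $4\Psi$ by \eqref{diag}. For $j\ne l$, the factor $(1-a_{1j})(1-a_{1l})/((1-p_{1j})(1-p_{1l}))$ is the density of the model in Lemma~\ref{cancel} with respect to the $\varphi$-model. So each such term is at most $C(\delta^2+1/n)\Psi$.

Integrate over $\varphi$, and use \eqref{interp} and $m\le d^2\Psi$. We obtain
\[
|\EE\{z_1g\}|\le Cd\sqrt{(\delta^2+1/n)\Psi}+C(\log d)^5/d .
\]
The same argument applies to every agent in place of agent $1$. Finally,
\[
\EE(\hat z^Tz)^2=n+\sum_{i\ne j}\EE\{z_i\cdot\hat z_i\hat z_jz_j\},
\]
and applying the bound with $g=\hat z_i\hat z_jz_j$ proves (i).

\subsection{Proof of part (ii)}

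W.h.p.\ $\cG$ has at least $nd/4$ edges. Using $p_e/(1-p_e)\le4d/n$ and then Lemma~\ref{add}, we get
\begin{align*}
\PP\{\hat\cG=\cG\}&\le\frac4{nd}\sum_e\PP\{a_e=1,\ \hat\cG(Y)=\cG\}+o(1)\\
&\le\frac{16}{n^2}\sum_e\PP\{a_e=0,\ \hat\cG(Y^{+e})=\cG+e\}+o(1)\\
&\le\frac{16}{n^2}\,\EE\sum_e\II_{[a_e=0,\ \hat\cG(Y)=\cG+e]}R_e+o(1).
\end{align*}
At most one indicator in the last sum is nonzero, so its expectation is at most $(\sum_e\EE R_e^2)^{1/2}$. Since $\EE_\xi R_e=1$, \eqref{second} and \eqref{diag} give $\EE R_e^2\le1+\Psi$. This proves (ii).

\subsection{Proof of part (iii)}

Fix $n\ge4$ and $m$, and let $d$ be any large integer. Give each pair $d$ parallel slots. Each slot independently contains an edge with probability $(1+\theta z_iz_j)/n\le1/2$, and each edge has rate $1/d$.

The proof of (i) applies to this multigraph with slots in place of pairs, as we now check. Lemmas~\ref{add} and~\ref{sum} and the bound \eqref{diag} do not depend on the law of the graph. In Lemma~\ref{cancel}, a slot is discovered at rate at most $2/(nd)$ and is open with probability at most $3h_e/(nd)$. The sums over the slots of a pair are the bounds used there. The derivative in $\varphi$ has coefficient $1/n$ for each of the $(n-1)d$ slots at agent $1$. In its second moment, at most $nd^2$ terms involve two slots leading to the same agent, and \eqref{diag} bounds them. Lemma~\ref{cancel} bounds the at most $n^2d^2$ other terms. So (i) holds for the multigraph, with constants independent of $d$.

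Now let $d\to\infty$. Given $z$, the total rate of each pair converges in mean to $(1+\theta z_iz_j)/n$. Poisson processes of rates $w$ and $w'$ on $[0,m\tau]$ are within $m\tau|w-w'|$ in total variation. Hence the law of $(z,Y)$ converges in total variation to that of the averaged case. Since $d^2\Psi\to Cm$, part (iii) follows. \qed

\end{document}
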